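# Clustering from Pairwise Predictions with Less Than Twice the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that predicts whether two items belong together is rarely transitive, so its predictions must be repaired before they form a clustering. The repair can add errors. Ailon and Liberty showed that it need only double the number of wrong pairs with respect to the unknown true clustering, and their work left open whether a smaller factor is achievable on every input. We prove that it is. A randomized reduction achieves factor $3/2$, and a polynomial-time one achieves $1.61$, with no assumption on the classifier, the size of the dataset or the number of clusters. We also show that no reduction achieves $4/3$, the value suggested by the three-item obstruction.

## 1 Introduction

Clustering from pairwise predictions is the task of partitioning a set of items, given a classifier that labels each pair as "same" or "different". It is the last step of many systems for record linkage, coreference resolution and face grouping. The classifier can be trained and tested on labeled pairs, but the user receives a partition. One would like the accuracy of the first to carry over to the second.

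Let $V$ be a set of $n$ items and $E$ its set of unordered pairs. We identify a clustering with the vector in $\{0,1\}^E$ that marks the pairs it joins. A classifier is any $h\in[0,1]^E$, and error is measured by $D(x,y)=\sum_{e\in E}|x_e-y_e|$. A *reduction* sees only $h$ and returns a random clustering $C$. It has *factor* $\rho$ if

$$\mathbb E\,D(C,\tau)\le\rho\,D(h,\tau)\qquad\text{for every }V,\text{ every }h\text{ and every true clustering }\tau .$$

We write $\rho^*$ for the infimum of the achievable factors.

Table 1 shows why some loss is unavoidable. Each of the three clusterings is at distance 1 from $h$, and any two of them are at distance 2. Every fixed output is at distance at least 2 from one of them, so deterministic reductions cannot beat 2. A uniformly random choice among the three has expected error $4/3$.

**Table 1: An intransitive classifier and three possible truths**

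| | pair 12 | pair 23 | pair 13 |
|---|---|---|---|
| $h$ | 1 | 1 | 0 |
| $\{1,2\},\{3\}$ | 1 | 0 | 0 |
| $\{1\},\{2,3\}$ | 0 | 1 | 0 |
| $\{1,2,3\}$ | 1 | 1 | 1 |

The usual approach is correlation clustering [1], which looks for the clustering closest to $h$. By the triangle inequality, an $\alpha$-approximation gives factor $1+\alpha$, so this argument stops at 2 even with an exact solver. Ailon and Liberty [2] reached factor 2 in polynomial time and could certify a smaller factor on certain inputs. To our knowledge, 2 has remained the best stated guarantee for all inputs.

We prove three results.

1. **Factor 3/2:** There is a reduction with factor $3/2$ (Theorem 1).
2. **Polynomial Time:** There is a polynomial-time reduction with factor $1.61$ (Theorem 2). If an additive error $\varepsilon n^2$ is allowed, polynomial time suffices for factor $3/2$, and indeed for any factor above $\rho^*$ (Theorem 3).
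3. **Lower Bound:** Table 1 is not the worst case, since $\rho^*>1.3335>4/3$ (Theorem 4).

The first two results settle whether the factor 2 can be beaten. We do not determine $\rho^*$ exactly.

Section 2 reviews earlier work. Section 3 proves the main rounding inequality and the factor $3/2$, and Section 4 gives the efficient reductions. Section 5 presents the hard instance.

## 2 Related Work

The closest work is that of Ailon and Liberty [2], who introduced the problem and observed that randomness is needed below factor 2. One of their algorithms morphs $h$ into a pseudometric and then rounds it. Ailon and Mohri [3] studied the corresponding reduction for ranking.

By minimax duality, our problem is related to consensus clustering, where one seeks a partition close on average to given partitions. Ailon, Charikar and Newman [4] introduced random pivoting, its analysis by triangles, and the idea of mixing it with a random input partition. An approximation ratio against the best *partition* is not enough here, because $h$ can be better than every partition. We need a ratio against the pairwise majority vote. The combinatorial $8/5$ bound of van Zuylen and Williamson [5] is of this kind, and duality would turn it into a non-constructive factor $8/5$. Theorem 1 improves on that as well.

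Our tools come from approximation algorithms for correlation clustering. Nonlinear pivot probabilities appear in Chawla et al. [6], and correlated pivoting in Cohen-Addad, Lee and Newman [7]. Cao et al. [8] introduced the cluster LP, along with the cluster-based rounding and budget accounting that we use. García-Soriano and Schohn [9] use pivot rules that interpolate between following a sampled cluster and ignoring it, and they solve the cluster LP with bounded weights. Running cluster-based rounding for a limited time before a second procedure is taken from [10]. Our use of an approximate oracle inside an online algorithm follows Kakade, Kalai and Ligett [11] and Garber [12]. The main new ingredient is Lemma 2, which bounds the excess over the majority vote *quadratically* in the uncertainty of each pair.

## 3 Upper Bounds on Clustering Error

We first suppose that a distribution over the true clustering is known, and remove this assumption in Theorem 1. For later use, we work with a relaxation of such a distribution. The following notation is used throughout.

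- $z$: a *fractional clustering*, that is, weights $z_S\ge0$ on the nonempty sets $S\subseteq V$ with $\sum_{S\ni u}z_S=1$ for every $u$. A random clustering gives one, with $z_S=\Pr[S\text{ is a cluster}]$.
- $p_{uv}$: the total weight $\sum_{S\ni u,v}z_S$. A pair is *positive* if $p_e>1/2$ and *negative* otherwise.
- $m_e$: the uncertainty $\min(p_e,1-p_e)\in[0,1/2]$.
- $w_e$: the margin $1-2m_e$. We also write $w(m)=1-2m$.
- $M$: the sum $\sum_e m_e$.
- $\mathrm{Reg}(C)$: the sum of $w_e$ over the pairs that $C$ *violates*, meaning the positive pairs it separates and the negative pairs it joins.

Every clustering satisfies

$$D(C,p)=M+\mathrm{Reg}(C).\tag{1}$$

Let $\lambda(m)=\tfrac34(6m-1)$, and define two nondecreasing functions from $[0,1/2]$ to $[0,1]$:

$$g^+(m)=\max\{m,\min\{1,\lambda(m)\}\},\qquad g^-(m)=\max\{0,\tfrac14(9m-1)\}.$$

Note that $g^+(m)=m$ for $m\le 3/14$, that $g^+(m)\le\lambda(m)$ for $m\ge3/14$, and that $\lambda(3/14)=3/14$.

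The procedure **Pivot** starts from a set $W\subseteq V$ and repeats the following round until $W$ is empty.

1. Choose a pivot $u\in W$ uniformly, and a set $S\ni u$ with probability $z_S$.
2. Draw independent uniform variables $\xi$ and $(\xi_v)_{v\in W}$ in $[0,1]$. A positive pair $uv$ is *active* if $\xi<g^+(m_{uv})$. A negative pair $uv$ is *active* if $\xi_v<g^-(m_{uv})$.
3. For each $v\in W\setminus\{u\}$: if $uv$ is active, $v$ joins $u$ exactly when $v\in S$. Otherwise $v$ joins $u$ exactly when $uv$ is positive.
4. Output $u$ and the items that joined it as a cluster, and remove them from $W$.

**Lemma 1.** *For $m\in[0,1/2]$, with $g^\pm=g^\pm(m)$,*

$$g^+w(m)\le m,\qquad g^-(1-m)\le m,\qquad g^-(1-m)\le4m^2,\tag{2}$$

$$2m^2\bigl(1+g^+\cdot(1-m)\bigr)\ge\tfrac12(5m-1),\qquad 2m^2(1+g^-)\ge\tfrac12(5m-1).\tag{3}$$

*Here $g^-(1-m)$ denotes the product of $g^-$ and $1-m$.*

*Proof.* The inequalities (2) are clear when $g^+=m$ or $g^-=0$, respectively. The other cases follow from

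$$4\bigl(m-\lambda(m)w(m)\bigr)=36m^2-20m+3>0,\tag{4}$$

$$4m-(9m-1)(1-m)=(3m-1)^2,\qquad 16m^2-(9m-1)(1-m)=(5m-1)^2 .$$

For the first inequality of (3), use $g^+\ge\min\{1,\lambda(m)\}$. With $1$ in place of $g^+$, the difference of the two sides is $\tfrac12(1-m)(1-2m)^2$. With $\lambda(m)$, it is $\tfrac12(1-m)(1+2m)(3m-1)^2$. For the second, with $(9m-1)/4$ in place of $g^-$, the difference is $\tfrac12(1+m)(3m-1)^2$. ∎

**Lemma 2.** *For every fractional clustering and every $W\subseteq V$, the expected total margin of the pairs inside $W$ that Pivot violates is at most $\sum_{e\subseteq W}2m_e^2$.*

The bound is small for nearly certain pairs and largest for pairs with $p_e=1/2$. Sampling a clustering from the distribution has the opposite weakness, which is why the two will combine well.

*Proof.* A pair inside the current set is *settled* in a round if at least one of its items is removed. Its *surplus* in that round is $2m_e^2\,\mathbf 1[\text{settled}]-w_e\,\mathbf 1[\text{settled and violated}]$. Each pair is settled exactly once. It therefore suffices to show that every round has nonnegative expected total surplus.

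Write $g_e$ for $g^+(m_e)$ or $g^-(m_e)$, according to the sign of $e$. A pair containing the pivot *flips* if step 3 decides it against its sign. This has probability $f_e=g_em_e$, so its expected surplus is $2m_e^2-w_eg_em_e\ge0$ by (2).

The remaining terms group into triangles. Fix three items and number their pairs $1,2,3$. For $\{i,j,k\}=\{1,2,3\}$, take the expected surplus of pair $k$ given that the pivot is the item shared by $i$ and $j$. Let $F$ be the sum of these three quantities. Since the pivot is uniform, it is enough to prove $F\ge0$.

Let $\delta_{ij}$ be the probability that $i$ and $j$ both flip when their shared item is the pivot. Let $t$ be the total weight of the sets containing all three items. For each of the three pivots, $t$ is the probability that $S$ contains both other items, so

$$p_i+p_j-1\le t\le p_i\qquad(i\ne j).\tag{5}$$

*Case 1: three negative pairs.* Both other items join the pivot with probability $g_ig_jt$. After regrouping the terms $2m_k^2(f_i+f_j)$, we get

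$$F=\sum_{i<j}\Bigl[2m_j^2g_im_i+2m_i^2g_jm_j-(2m_k^2+w_k)\,g_ig_jt\Bigr].$$

By the last inequality of (2), the first two terms of a bracket sum to at least $\tfrac12g_ig_j(m_i+m_j-2m_im_j)$. The expression in parentheses is nondecreasing in each variable on $[0,1/2]$, and $m_i,m_j\ge t$. Hence those terms sum to at least $g_ig_j\,t(1-t)$. Also $2m_k^2+w_k\le1-m_k\le1-t$, so every bracket is nonnegative.

*Case 2: one positive pair.* Let the positive pair have uncertainty $d$. Let the negative pairs have uncertainties $a\ge b$ and activation probabilities $g_a,g_b$. By (5), $a-d\le t\le b$, so $d\ge a-b$.

The pivot opposite the positive pair contributes at least $-w(d)(g_aa+g_bb)$. For the other two pivots, condition on whether the positive pair is active. This has the same probability for both.

If it is inactive, the opposite pair is always settled, and it is violated with probability $g_aa$ or $g_bb$. If it is active, the opposite pair is settled with probability at least $1-d$, and it is violated with probability $g_at$ or $g_bt$. Using $t\le b$, we see that $F$ is at least a convex combination of

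$$F_0=2a^2+2b^2-g_aa\bigl(w(b)+w(d)\bigr)-g_bb\bigl(w(a)+w(d)\bigr),$$

$$F_1=(2a^2+2b^2)(1-d)-g_a\bigl(b\,w(b)+a\,w(d)\bigr)-g_bb\bigl(w(a)+w(d)\bigr).$$

We have $w(b)+w(d)\le2(1-a)$ and $w(a)+w(d)\le2(1-b)$, so (2) gives $F_0\ge0$. Substituting $g_a\le a/(1-a)$ and $g_b\le b/(1-b)$ into $F_1$ gives

$$
\begin{aligned}
F_1&\ge\frac a{1-a}\Bigl[(a-b)(1-2a-2b)+2a^2d\Bigr]+\frac b{1-b}\Bigl[2b(a-b)+2b^2d\Bigr]\\
&\ge(a-b)\Bigl[\frac a{1-a}\,(1-2a+2a^2-2b)+2b^2\Bigr].
\end{aligned}
$$

This is nonnegative because $1-2a+2a^2-2b\ge\tfrac12-2b\ge-2b^2$ and $0\le a/(1-a)\le1$.

*Case 3: two positive pairs.* Let pair 3 be the negative one. Then

$$
\begin{aligned}
F={}&2m_3^2(1-\delta_{12})-w_3(1-f_1-f_2+\delta_{12})\\
&+2m_2^2(1-f_1+\delta_{13})-w_2(1-f_1-f_3+2\delta_{13})\\
&+2m_1^2(1-f_2+\delta_{23})-w_1(1-f_2-f_3+2\delta_{23}).
\end{aligned}
$$

A pair flips only if $S$ disagrees with its sign. Hence $\delta_{12}\le m_1+m_2-1+t$ and $\delta_{13},\delta_{23}\le m_3-t$. These two upper bounds are nonnegative and sum to

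$$\sigma=m_1+m_2+m_3-1\in[0,1/2].$$

We have $w_1+w_2+w_3=1-2\sigma$ and $2m_3^2+w_3\le1$. So the terms of $F$ containing a $\delta$ sum to at least $-\sigma\max\{1,2-4\sigma\}$. Since $w_j+w_k=2m_i-2\sigma$, the other terms sum to

$$\Bigl[\sum_i(2m_i^2+2m_if_i)-2m_2^2f_1-2m_1^2f_2\Bigr]-1+2\sigma\Bigl(1-\sum_if_i\Bigr).$$

The function $m\,g^+(m)$ is nondecreasing, so $m_2^2f_1+m_1^2f_2\le m_1^2f_1+m_2^2f_2$. By (3), the square bracket is then at least $\tfrac12\sum_i(5m_i-1)=1+\tfrac52\sigma$. Finally $\sum_if_i\le1+\sigma$, and therefore

$$F\ge\sigma\bigl(\tfrac52-2\sigma-\max\{1,2-4\sigma\}\bigr)\ge0 .$$

*Case 4: three positive pairs.* Order the uncertainties as $(m_1,m_2,m_3)=(a,b,c)$ with $a\le b\le c$. By (5), $t\ge1-a-b$ and $c\le a+b$. Positive pairs share the variable $\xi$, so $\delta_{ij}=g_i\cdot(m_i+m_j-1+t)$ for $i<j$. With $\kappa(m)=2w(m)-2m^2$,

$$F=\sum_k\bigl[2m_k^2-w_k(f_i+f_j)+\kappa(m_k)\,\delta_{ij}\bigr].$$

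The opposite pair is always settled with probability $1-\delta_{ij}\ge1/2$. This disposes of two situations.

- If $\sum_k\kappa(m_k)\le0$, then $F\ge\sum_k(m_k^2-w_k)\ge0$.
- Suppose $a+b\ge3/4$. The function $\varphi(m)=2m^2-w(m)$ is convex and increasing, with $\varphi(3/8)>0$. Pair $k$ contributes at least $\varphi(m_k)$ times its probability of being settled. As $b,c\ge3/8$, we get $F\ge\min\{0,\varphi(a)\}+\varphi(b)$. This is positive because $\varphi(a)+\varphi(b)\ge2\varphi(3/8)$.

Assume that neither situation holds. Since $\kappa$ is decreasing, $\kappa(a)>0$. The coefficient of $t$ in $F$ is

$$g_2\kappa(a)+g_1\kappa(b)+g_1\kappa(c)\ge g_1\sum_k\kappa(m_k)\ge0 .$$

Replacing $t$ by $1-a-b$ therefore gives

$$F\ge2a^2+2b^2+2c^2-2g_3c\,(1-a-b)-g_2X_2(c)-g_1X_1(c),\tag{6}$$

where

$$X_2(x)=2b(1-a-x)-\kappa(a)(x-a),\qquad X_1(x)=2a(1-b-x)-\kappa(b)(x-b).$$

If $c\le3/14$, then $(g_1,g_2,g_3)=(a,b,c)$, $X_2(c)\le2b$ and $X_1(c)\le2a$. The right side of (6) is then nonnegative.

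If $c>3/14$, then $g_3\le\lambda(c)$, so $F\ge H(c)$ for

$$H(x)=2a^2+2b^2+2x^2-2\lambda(x)\,x\,(1-a-b)-g_2X_2(x)-g_1X_1(x).$$

This is a quadratic in $x$ with leading coefficient $2-9(1-a-b)<0$. Since $c\in[\max\{b,3/14\},\,a+b]$, it suffices to check the possible endpoints.

*Endpoint $x=3/14\ge b$.* Here $\lambda(x)=x$, and the argument just given for $c\le3/14$ shows $H(x)\ge0$.

*Endpoint $x=b\ge3/14$.* By (2), $g_1X_1(b)=2ag_1w(b)\le2ag_1w(a)\le2a^2$. If $X_2(b)\le0$, then

$$H(b)\ge4b^2-2\lambda(b)\,b(1-b)=\tfrac b2(18b^2-13b+3)>0 .$$

Otherwise we use $g_2\le\lambda(b)$ and obtain

$$H(b)\ge4b\bigl(b-\lambda(b)w(b)\bigr)-\lambda(b)\bigl(4b-\kappa(a)\bigr)(b-a).$$

Since $2a^2\le a$,

$$(4b-\kappa(a))(b-a)\le(4b+5a-2)(b-a)\le\tfrac1{20}(9b-2)^2 .$$

With $0\le\lambda(b)\le3b$ and (4), this gives $H(b)\ge\frac b{20}(477b^2-292b+48)$. The quadratic has negative discriminant, so $H(b)>0$.

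*Endpoint $x=a+b$.* Here $X_2(x)=-2b(b-a^2)$ and $X_1(x)=-2a(a-b^2)$. Using $2a^2+2b^2\ge x^2$,

$$H(x)\ge\tfrac32x(1-2x)(1-3x)+Y,\qquad Y=2g_2b(b-a^2)+2g_1a(a-b^2).$$

If $x\ge1/2$, the first term is nonnegative, and $Y\ge2g_1\bigl(b^2(1-a)+a^2(1-b)\bigr)\ge0$.

Suppose $x<1/2$. We always have $g_2\ge b$ and $g_1\ge a$. If $g_1>a$, then $a>3/14$ and $b<2/7$, so $a>b^2$. In either case

$$Y\ge2(a^3+b^3)-4a^2b^2\ge\tfrac12x^3-\tfrac14x^4\ge\tfrac38x^3 .$$

It follows that $H(x)\ge\tfrac38x(5x-2)^2\ge0$. ∎

**Theorem 1.** *There is a reduction with factor $3/2$.*

The distribution over true clusterings is only a device of the proof. The resulting guarantee holds for every fixed $\tau$.

*Proof.* Fix $h$. Let $\tau$ be any random clustering, and let $z$ be its fractional clustering. For each fixed $C$ we have $\mathbb E\,D(C,\tau)=D(C,p)$. Moreover,

$$\mathbb E\,D(h,\tau)=\sum_e\bigl[h_e(1-p_e)+(1-h_e)p_e\bigr]\ge M .$$

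An independent copy of $\tau$ violates $e$ with probability $m_e$. Choose between such a copy and the output of Pivot on $V$ with equal probability. By Lemma 2, the expected value of $\mathrm{Reg}$ is at most

$$\frac12\sum_em_e(1-2m_e)+\frac12\sum_e2m_e^2=\frac M2 .$$

By (1), some clustering $C$ satisfies $\mathbb E\bigl[D(C,\tau)-\tfrac32D(h,\tau)\bigr]\le0$. This holds for every distribution of $\tau$. The minimax theorem for finite games now gives one distribution of $C$ that works against every $\tau$. ∎

## 4 Polynomial-Time Reductions

The game in Theorem 1 has exponentially many strategies, and its best responses are weighted correlation clustering problems. We therefore allow the adversary to play fractional clusterings. This makes approximate best responses computable, but we can no longer draw a copy of $\tau$. The next lemma replaces that step.

**Lemma 3.** *Given a fractional clustering as a list of its nonzero weights, one can sample in polynomial time a clustering $C$ with $\mathbb E\,D(C,p)\le1.608\,M$.*

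*Proof.* Let $\theta=0.71$, and give each set $S$ an independent exponential clock of rate $z_S$. Until time $\ln(1/\theta)$, whenever a clock rings, make the unclustered items of its set a cluster. Then run Pivot on the remaining items.

The sets meeting a pair $e$ have total weight $2-p_e$. So both items of $e$ survive the first phase with probability $s=\theta^{2-p_e}$. Given that they do not, they are joined with probability $p_e/(2-p_e)$. By Lemma 2, $\mathbb E\,\mathrm{Reg}(C)\le\sum_em_eR_e$, where, with $m=m_e$,

$$R_e=(1-s)\frac{1-2m}{2-m}+2ms\quad(e\text{ negative}),\qquad R_e=(1-s)\frac{2(1-2m)}{1+m}+2ms\quad(e\text{ positive}).$$

For a negative pair, $0.5\le\theta^2\le s\le\theta^{3/2}\le0.6$. Hence $R_e\le\tfrac13(1-2m)+0.6\cdot2m\le0.6$.

For a positive pair, $s=\theta^{1+m}$ is convex in $m$. Its tangent at $0$ and its chord on $[0,1/2]$ give

$$0.71-0.25m\le s\le0.71-0.22m .$$

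The quantity $(1+m)R_e=2-4m+s(2m^2+6m-2)$ is affine in $s$. At the two bounds on $s$, the value of $(1+m)(0.608-R_e)$ is

$$0.028-0.152m+0.08m^2+0.5m^3\qquad\text{and}\qquad0.028-0.092m-0.1m^2+0.44m^3 .$$

From $m(m-0.3)^2\ge0$ we have $m^3\ge0.6m^2-0.09m$. The two cubics are therefore at least

$$0.028-0.197m+0.38m^2\qquad\text{and}\qquad0.028-0.1316m+0.164m^2 .$$

Both have negative discriminant, so $R_e\le0.608$. The claim follows from (1). ∎

For the rest of this section we take $h\in\{0,1\}^E$. This loses nothing, because rounding each $h_e$ to 1 with probability $h_e$ preserves $D(h,\tau)$ in expectation. For $x\in[0,1]^E$, let $\bar x$ be the vector with entries $|x_e-h_e|$, which is affine in $x$. We use two standard facts.

*Weak regularity* (Frieze and Kannan [13], made deterministic by [14]). Fix $\gamma,\Lambda>0$. Given numbers $|A_e|\le\Lambda$ on the pairs of a set $U$, put $A(S)=\sum_{e\subseteq S}A_e$. In polynomial time one can partition $U$ into $O_{\gamma,\Lambda}(1)$ parts so that $|A(S)-A(S')|\le\gamma|U|^2$ whenever $S,S'\subseteq U$ have equally many items in each part.

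*Online gradient descent* [15]. On a box of diameter at most $\Delta$, with linear losses whose gradients have norm at most $G$, $N$ steps of projected gradient descent have average regret at most $\Delta G/\sqrt N$. This holds for every loss sequence.

**Lemma 4.** *Fix $\Lambda\ge1$ and $\varepsilon\in(0,1)$. Given $h$ and $\ell\in[1,\Lambda]^E$, one can find in polynomial time a fractional clustering with $\ell\cdot\bar p\le(1+\varepsilon)^2\,\ell\cdot\bar\tau$ for every clustering $\tau$.*

This lemma is essentially the bounded-weight result of [9]. For completeness we give a proof, which follows their three regimes with a simpler but slower middle step.

*Proof.* Let $\mathrm{OPT}=\min_\tau\ell\cdot\bar\tau$. If $h$ is a clustering, return it. Otherwise $1\le\mathrm{OPT}\le\Lambda n^2$.

Let $\mathrm{cost}(S)$ be the $\ell$-weight of the pairs inside $S$ with $h_e=0$, plus half the weight of the pairs leaving $S$ with $h_e=1$. Then $\ell\cdot\bar p=\sum_Sz_S\,\mathrm{cost}(S)$. The dual of minimizing this over $z$ is to maximize $q(V)$ over $q\in\mathbb R^V$, subject to $q(S)\le\mathrm{cost}(S)$ for all $S$.

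Suppose $q(V)>(1+\varepsilon)\mathrm{OPT}$. We show how to find a violated constraint. Write

$$\Phi(S)=\mathrm{cost}(S)-q(S)=\sum_{v\in S}b_v+A(S),\qquad|A_e|\le\Lambda .$$

Some cluster $K$ of an optimal clustering, of size $k$ and cost $c$, has $\Phi(K)<-\varepsilon c$. It suffices to list polynomially many sets, one of which has $\Phi\le\Phi(K)+\varepsilon c$. Let $\Gamma(u)=\{u\}\cup\{v:h_{uv}=1\}$.

For each $B\in\{\emptyset\}\cup\{\Gamma(u):u\in V\}$ and each $j$, list the set obtained from $B$ by toggling the $j$ items with the smallest values of $\Phi(B\triangle\{v\})-\Phi(B)$. Interactions among $j$ toggled items contribute at most $\Lambda j^2/2$ in absolute value. So for $j=|B\triangle K|$, the listed set has $\Phi\le\Phi(K)+\Lambda j^2$.

- If $c\ge\Lambda k^2/\varepsilon$, the choice $B=\emptyset$ succeeds.
- If $c\le\varepsilon k^2/(4\Lambda)$, note that $\sum_{u\in K}|\Gamma(u)\triangle K|\le2c$. Some $B=\Gamma(u)$ thus has $j\le2c/k$, and it succeeds.

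Now let $c$ lie between these thresholds. Making $v\in K$ a singleton cannot improve an optimal clustering, so $|\Gamma(v)\cap K|\ge k/(\Lambda+1)$. Draw $s$ independent uniform items of $K$, and let $U$ be the union of their sets $\Gamma(\cdot)$. Then

$$\mathbb E|U|\le k+2sc/k\le3s\Lambda k/\varepsilon,\qquad\mathbb E|K\setminus U|\le ke^{-s/(\Lambda+1)} .$$

By Markov's inequality, some $s$-tuple meets both bounds up to a factor 3.

For every $s$-tuple in $V$, partition its set $U$ by weak regularity and add $V\setminus U$ as one more part. For every vector of counts, list the set that takes that many items from each part, choosing those with the smallest $b_v$. For the good tuple and the counts of $K$, this set has

$$\Phi\le\Phi(K)+\gamma|U|^2+2\Lambda k\,|K\setminus U| .$$

Choose the constant $s$ large and then $\gamma$ small. The error is then at most $\varepsilon^2k^2/(4\Lambda)\le\varepsilon c$.

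Finally, for each power $R$ of $1+\varepsilon$ between 1 and $4\Lambda n^2$, run the ellipsoid method [16] on the dual constraints together with $q(V)\ge R$. Abandon a run if the list contains no violated constraint. The run with $(1+\varepsilon)\mathrm{OPT}<R\le(1+\varepsilon)^2\mathrm{OPT}$ is never abandoned, so it certifies infeasibility using polynomially many sets. By duality, the primal restricted to those sets and the singletons has value below $R$. Return the best basic optimal solution among the completed runs. ∎

**Lemma 5.** *Let $\rho\in(1,2]$, $\alpha\in[1,2]$, $\beta\ge0$ and $\mathcal B=[\rho-1,\rho+1]^E$. Let $\mathcal Z$ be a convex family of fractional clusterings with the following two procedures.*

- *Guess takes $\ell\in\mathcal B$ and returns $z\in\mathcal Z$ with $\ell\cdot\bar p\le\alpha\,\ell\cdot\bar\tau+\beta$ for every clustering $\tau$.*
- *Round takes $z\in\mathcal Z$ and returns a random clustering with $\mathbb E\,D(C,p)\le\rho D(h,p)+\beta$.*

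*Then for any $\eta>0$, a number of calls polynomial in $n$ and $1/\eta$ produces a random clustering such that, for every $\tau$,*

$$\mathbb E\,D(C,\tau)\le\bigl(\rho+3(\alpha-1)\bigr)D(h,\tau)+2\beta+2\eta .$$

*Proof.* For a clustering $C$, define $\ell(C)\in\mathcal B$ by $\ell(C)_e=\rho-1+2\bar C_e$. Checking one pair at a time shows that, for $x\in[0,1]^E$,

$$D(C,x)-\rho D(h,x)=D(C,h)-\ell(C)\cdot\bar x .\tag{7}$$

We nest two runs of gradient descent, each with $N=\lceil4n^2/\eta\rceil^2$ steps. All diameters and gradient norms below are at most $2n$, so both runs have average regret at most $\eta$. The outer run maintains $y\in[0,2]^E$. One outer step does the following.

1. Run the inner learner on $\mathcal B$. At step $i$ it plays $\ell_i$, obtains $z_i=\mathrm{Guess}(\ell_i)$, and receives the reward function $\ell\mapsto\ell\cdot(\bar p_i-y)$.
2. Let $z$ and $\hat\ell$ be the averages of the $z_i$ and the $\ell_i$, and draw $C=\mathrm{Round}(z)$.
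3. Give the outer learner the loss function $y\mapsto(\ell(C)-\hat\ell)\cdot y$.

The output is the clustering from a uniformly random outer step.

Fix $\tau$ and put $y^*=\alpha\bar\tau\in[0,2]^E$. The inner regret bound and the guarantee of Guess give, for every $\ell\in\mathcal B$,

$$\ell\cdot(\bar p-y)\le\hat\ell\cdot(y^*-y)+\beta+\eta .$$

Taking $\ell=\ell(C)$ and rearranging,

$$\ell(C)\cdot\bar p\le\ell(C)\cdot y^*+(\ell(C)-\hat\ell)\cdot(y-y^*)+\beta+\eta .$$

By the outer regret bound, the second term on the right averages to at most $\eta$. By (7) and the guarantee of Round, $\mathbb E[D(C,h)-\ell(C)\cdot\bar p]\le\beta$ at each outer step. Hence the output satisfies

$$\mathbb E\bigl[D(C,h)-\alpha\,\ell(C)\cdot\bar\tau\bigr]\le2\beta+2\eta .$$

Apply (7) with $x=\tau$, and use $\ell(C)\cdot\bar\tau\le3D(h,\tau)$. ∎

**Theorem 2.** *There is a polynomial-time reduction with factor $1.61$.*

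There is no additive term. This matters when clusters are small, since the true clustering may then join only $O(n)$ pairs.

*Proof.* If $h$ is a clustering, return it. Otherwise $D(h,\tau)\ge1$ for every $\tau$. Apply Lemma 5 to all fractional clusterings, with

$$\rho=1.608,\qquad\alpha=1+1/3000,\qquad\beta=0,\qquad\eta=1/4000 .$$

Lemma 4 supplies Guess after the weights are rescaled into $[1,5]$. Lemma 3 supplies Round, since $M\le D(h,p)$. The resulting factor is at most $1.6095$.

Guess returns basic solutions of a system with 0/1 coefficients, so all supports and bit lengths stay polynomial. Simulating the random choices with fair bits, to within total variation $10^{-4}n^{-2}$ overall, adds at most $10^{-4}$ to the factor. ∎

**Theorem 3.** *Fix $\varepsilon>0$ and a rational $\rho\in[\rho^*,2]$, for example $\rho=3/2$. There is a polynomial-time algorithm with $\mathbb E\,D(C,\tau)\le\rho D(h,\tau)+\varepsilon n^2$ for every $h$ and $\tau$.*

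When error is reported as a fraction of all pairs, efficiency therefore costs only an arbitrarily small additive term.

*Proof.* We first show how to minimize $\sum_eA_eC_e$ over clusterings, for $|A_e|\le3$, to within $5\gamma n^2$ for any fixed $\gamma\in(0,1)$. In an optimal clustering, merge the clusters smaller than $\gamma n$ into groups of size below $2\gamma n$, all but one of size at least $\gamma n$. This joins at most $\gamma n^2$ new pairs and leaves at most $1/\gamma+1$ clusters. Apply weak regularity with accuracy $\gamma^2$, and try one clustering for each table of intersection sizes between clusters and parts. There are polynomially many tables, and the correct one loses at most another $2\gamma n^2$.

Now apply Lemma 5 to mixtures of clusterings, with $\alpha=1$, $\beta=\varepsilon n^2/4$ and $\eta=\varepsilon/4$. Guess approximately minimizes $\ell\cdot\bar C$, and Round approximately minimizes $D(C,p)$. Up to constants, both objectives have the form above. Round meets its requirement because averaging the definition of $\rho^*$ over the mixture gives $\min_CD(C,p)\le\rho^*D(h,p)$. ∎

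## 5 Tightness

In Table 1, the uniform distribution on the three truths gives every pair uncertainty $1/3$. We start from a larger instance with the same property and add three items that make it slightly harder.

### 5.1 Instance

There are 247 items: a block $O$ of 64 items, blocks $A_1,A_2,A_3$ of 60 items each, and single items $s_1,s_2,s_3$. To draw $\tau$, choose $i\in\{1,2,3\}$ uniformly and let $j,k$ be the other indices. One cluster is $A_i\cup\{s_i\}$, and another contains $O\cup A_j\cup A_k$. With probability $7/10$, both $s_j$ and $s_k$ join the second cluster. Otherwise both are singletons.

Pairs within a block have $p_e=1$, and Table 2 lists the others. Let $h$ mark the positive pairs, so that $\mathbb E\,D(h,\tau)=M=7650.3$.

**Table 2: Pairs in the hard instance ($i\ne j$)**

| Type | Number of pairs | $p_e$ | $w_e$ | Sum of $m_e$ |
|---|---|---|---|---|
| $O,A_i$ | 11520 | $2/3$ | $1/3$ | 3840 |
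| $A_i,A_j$ | 10800 | $1/3$ | $1/3$ | 3600 |
| $s_i,A_i$ | 180 | $4/5$ | $3/5$ | 36 |
| $s_i,O$ | 192 | $7/15$ | $1/15$ | 89.6 |
| $s_i,A_j$ | 360 | $7/30$ | $8/15$ | 84 |
| $s_i,s_j$ | 3 | $7/30$ | $8/15$ | 0.7 |

### 5.2 Result

**Theorem 4.** *Every reduction has factor at least $1+2552/7650.3>1.3335$.*

The margin over $4/3$ is small, but it rules out $4/3$ as the answer regardless of running time.

*Proof.* By (1), it suffices to show that $\mathrm{Reg}(C)\ge2552$ for every clustering $C$.

We may assume that $C$ splits no block. To see this, move each block to the cluster of one of its items, chosen uniformly and independently. This preserves the expected contribution of every pair not inside a block, and it removes all violations inside blocks.

Suppose the cluster containing $O$ contains exactly $r$ of the blocks $A_i$. Pairs between blocks then contribute at least $1280(3-r)+1200\binom r2$. For $r=0,1,2,3$, this equals $3840$, $2560$, $2480$ and $3600$.

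Only $r=2$ remains. Say that $O$, $A_1$ and $A_2$ are together. If $s_1$ is outside their cluster, its pairs with $A_1$ contribute $60\cdot\frac35=36$. If it is inside, its pairs with $O$ and $A_2$ contribute $\frac{64}{15}+60\cdot\frac8{15}>36$. The same holds for $s_2$, so $\mathrm{Reg}(C)\ge2480+72=2552$. ∎

## 6 Conclusions

Making a pairwise classifier transitive need not double its error. The optimal factor satisfies $1.3335<\rho^*\le3/2$, and factor $1.61$ is achievable in polynomial time. Both upper bounds come from one inequality, which charges each pair twice the square of its uncertainty.

The exact value of $\rho^*$ remains open, as does the question of attaining it in polynomial time without an additive term. Our guarantees hold in expectation, and Table 1 shows that they cannot hold on every run. They concern the unweighted count of wrong pairs, and other clustering metrics may behave differently. Finally, the polynomials in the running times have large degree, so a practical reduction with factor below 2 would need further work.
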